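\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Excess}{\mathsf{ExcessErr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sh}{sh}

\title{The Query Complexity of Reconstruction from Linear Queries}
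\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point of $\R^d$ is to be located from adaptively chosen linear measurements, each with an
adversarial error of at most $\delta$. Filmus, Moran and Nesterova (COLT 2026) showed that the
best achievable error tends to $\sqrt{2d/(d+1)}\,\delta$, and that in fixed dimension the
convergence is doubly exponential. We determine how many queries are needed to come within
$\eps\delta$ of this limit, uniformly in $d$ and $\eps$. Up to an additive $O(d^2\log d)$, the
answer is
\[
 \binom{d+1}{2}\log_2\log_2\frac1\eps\;+\;\Bigl(\Theta\bigl(\min\{d,1/\eps\}\bigr)\Bigr)^{d/4},
\]
with absolute implied constants. This gives the exact constant in the double exponent, and shows
that the doubly exponential regime begins after $2^{\pm O(d)}d^{d/4}$ queries. Between
exponential budgets and that point, the excess error after $T$ queries is
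$\Theta(T^{-4/d})\delta$. In particular, no budget of the form $C^d$ makes it vanish as $d$ grows.

The main tool is a strengthening of Jung's theorem: the enclosing ball can be chosen so that the
part of the set near its boundary has small covering numbers at every scale.
\end{abstract}

\section{Introduction}

This paper is about the following question:
\begin{quote}
\emph{How many noisy linear measurements does it take to locate a point almost as well as the
noise permits?}
\end{quote}
We work in the \emph{linear reconstruction game} of Filmus, Moran and Nesterova~\cite{FMN}. There
is a hidden point $x^*\in\R^d$ and a noise level $\delta>0$, and each round has two moves.
\begin{enumerate}
\item The reconstructor names a unit vector $v$, which may depend on all earlier answers.
\item The adversary returns any number $r$ with $|r-\ip{v}{x^*}|\le\delta$.
\end{enumerate}
When $T$ rounds have been played, the reconstructor guesses a point and pays its Euclidean
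distance from $x^*$.

The limit of the minimax error as $T\to\infty$ was found in~\cite{FMN}, together with two
asymptotic results on the approach to the limit. One fixes $d$ and lets $T$ grow. The other lets
$d$ grow, with a budget that is subexponential or superexponential. We look for a single estimate
that covers all values of the parameters.

\begin{mdframed}
\begin{center}\textbf{Main Question}\end{center}
As a joint function of $d$ and $\eps$, how many queries are necessary and sufficient to bring the
worst-case error within $\eps\delta$ of its limit?
\end{mdframed}

\section{Main results}

Let $\OPT_d(T,\delta)$ be the minimax error after $T$ rounds. By \cite[Main Theorem~1]{FMN} it
decreases to $\sqrt{2d/(d+1)}\,\delta$. Put
\[
 \Excess_d(T,\delta):=\OPT_d(T,\delta)-\sqrt{\tfrac{2d}{d+1}}\,\delta,\qquad
 Q_d(\eps):=\min\{T:\Excess_d(T,\delta)\le\eps\delta\}.
\]
The number $Q_d(\eps)$ does not depend on $\delta$. Throughout, $d\ge2$, logarithms are to base
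$2$, and
\[
 n:=d+1,\qquad m:=\binom{d+1}{2}.
\]
The letters $c,C$ denote positive \emph{absolute} constants, which may change from line to line.

\begin{mdframed}[nobreak=true]
\begin{maintheorem}[Query complexity]\label{thm:main}
Let $d\ge2$, $0<\eps\le1/2$ and $M=\min\{d,1/\eps\}$. Then
\[
 (cM)^{d/4}-Cd^2\log d\;\le\;Q_d(\eps)-m\log\log\frac1\eps\;\le\;(CM)^{d/4}.
\]
\end{maintheorem}
\end{mdframed}

The two terms govern two regimes. For very small $\eps$ the double logarithm dominates, and its
coefficient is exact.

\begin{mdframed}[nobreak=true]
\begin{maintheorem}[Exact doubly exponential rate]\label{thm:rate}
For all $d\ge2$ and $T\ge T_d:=(Cd)^{d/4}$,
\[
 2^{-Cd^4\,2^{T/m}}\,\delta\;\le\;\Excess_d(T,\delta)\;\le\;2^{-2^{(T-T_d)/m}}\,\delta .
\]
In particular, $\log\log\bigl(\delta/\Excess_d(T,\delta)\bigr)=T/\binom{d+1}{2}+O_d(1)$.
\end{maintheorem}
\end{mdframed}

In high dimension, this regime is preceded by a long stretch of polynomial decay.

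\begin{mdframed}[nobreak=true]
\begin{maintheorem}[Intermediate budgets]\label{thm:dim}
Whenever $C^d\le T\le(cd)^{d/4}$,
\[
 c\,T^{-4/d}\,\delta\;\le\;\Excess_d(T,\delta)\;\le\;C\,T^{-4/d}\,\delta .
\]
Moreover, a budget $T(d)$ satisfies $\Excess_d(T(d),\delta)\to0$ as $d\to\infty$ if and only if
$T(d)=2^{\omega(d)}$.
\end{maintheorem}
\end{mdframed}

\paragraph{Nonadaptive reconstructors.}
If the queries are fixed in advance, the excess error is $\Theta(T^{-2/(d-1)})\delta$ for all
$T\ge C^d$ (Theorem~\ref{thm:nonadaptive}). This short argument answers a question from~\cite{FMN}
for such budgets. It also shows that the exponent $4/d$ in Main Theorem~\ref{thm:dim} requires
adaptivity.

\paragraph{Comparison with prior work.}
The best previous bounds that we know of are those of~\cite{FMN}. Their Main Theorem~2 states that
$\Excess_d(T,\delta)=2^{-2^{\Theta_d(T)}}\delta$ beyond some threshold. Their reconstructor squares
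the excess error every $m$ queries, whereas their adversary allows it to be squared at every query.
This leaves a factor of $m$ in the top exponent, which Main Theorem~\ref{thm:rate} removes. Their
threshold comes from a compactness argument and is not explicit. Main Theorem~\ref{thm:main}
determines it up to a factor $2^{O(d)}$. Their Main Theorem~3 says that the excess error diverges
for $T=2^{o(d)}$ and vanishes for $T=2^{\omega(d)}$, the latter by a net argument that uses
$(C/\eps)^{(d-1)/2}$ queries. We halve this exponent, prove a matching lower bound for
$\eps\ge1/d$, and show that the remaining budgets $2^{\Theta(d)}$ do not give vanishing excess
error.

Several ingredients are borrowed. The idea of squaring the error by querying the edges of a
simplex, and the robust Jung theorem behind it, are from~\cite{FMN}. We give a new proof of that
theorem with explicit constants. Edge lengths of nearly extremal simplices in Jung's theorem were
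studied earlier by Dekster~\cite{Dekster}. Adversaries that rotate a simplex are due to Moran and
Nesterova~\cite{MN} and are also used in~\cite{FMN}. Projecting points of an outer sphere onto a
convex body is the method of Dudley~\cite{Dudley} and of Bronshteyn and Ivanov~\cite{BI}. The
minimax relation between enclosing balls and variance is developed by Lim and McCann~\cite{LM}, and
Lemma~\ref{lem:moment} is a variant of the degree-two polynomial bound for spherical
codes~\cite{DGS}. The use of a spherical orthant in our lower bound was suggested by the
constant-width body of Arman, Bondarenko, Nazarov, Prymak and Radchenko~\cite{ABNPR}.

\paragraph{Organization.}
Section~\ref{sec:overview} states the two geometric theorems and sketches how they are used.
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:proofs} proves the main theorems.
Section~\ref{sec:nonadaptive} treats nonadaptive queries, and Section~\ref{sec:open} lists open
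questions. The geometric theorems are proved in Appendices~\ref{app:robust} and~\ref{app:shell}.

\section{Technical Overview}\label{sec:overview}

\paragraph{Normalization.}
From now on $\delta=1/\sqrt2$. Each answer confines $x^*$ to a strip of width $\sqrt2$. The
intersection of the strips seen so far is the \emph{feasible region} $\Phi$, and the error of the
best guess is the radius $\rad\Phi$ of its smallest enclosing ball. The limiting error is
\[
 J:=\sqrt{d/n}.
\]
In this normalization, Jung's theorem~\cite{Jung} says that a set of diameter at most $\sqrt2$ has
radius at most $J$. Equality holds for the regular simplex of edge $\sqrt2$.

\subsection{A thin-shell Jung theorem}

To certify that a set lies in a ball, one has to separate it from the boundary sphere by
half-spaces. Where the set comes within distance $g$ of the sphere, each half-space removes only a
cap of radius about $\sqrt g$. This suggests the following measure of cost. Write $\cN(A,r)$ for
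the least number of balls of radius $r$ that cover $A$.

\begin{definition}[Shell number]
For a set $S$ inside a ball $B=B(o,\rho)$, let
\[
 A_g:=\{x\in S:|x-o|^2\ge\rho^2-g\},\qquad \sh(S,B):=\sup_{g>0}\ \cN(A_g,\sqrt g).
\]
\end{definition}

\begin{theorem}[Thin-shell Jung Theorem]\label{thm:shell}
Let $S\subset\R^d$ be finite with $\diam S\le\sqrt2$, and let $0<\eps\le1$. There is a ball
$B\supseteq S$ of radius $J+\eps$ such that $\sh(S,B)\le(C\min\{d,1/\eps\})^{d/4}$.
\end{theorem}

Enlarging the smallest enclosing ball gives the easy bound $(C/\eps)^{d/2}$. To improve on it we
move the center. For a suitable center $o$, the image of $S$ under the map
$x\mapsto(x-o)/(\rho^2-|x-o|^2)$ is well centered and lies in a negative multiple of its own polar.
The Blaschke--Santal\'o inequality then bounds its volume.

\subsection{Upper bound}

The reconstructor never tries to make $\diam\Phi$ close to $\sqrt2$, because that costs too much.
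It keeps a ball around $\Phi$, together with a finite set of anchors whose size is controlled by a
shell number. It tracks only the points of $\Phi$ nearest to the anchors, and queries their
differences until they form a set $S$ of diameter about $\sqrt2$. Theorem~\ref{thm:shell}, applied
to $S$, gives a better ball and new anchors. Once the excess error is polynomially small in $d$, we
switch to the refinement step of~\cite{FMN}. For this we need an explicit form of their robust Jung
theorem.

\begin{definition}[Frames and witnesses]
A \emph{frame} with center $o$ and radius $R$ consists of points $x_0,\dots,x_d$, not necessarily
distinct, and weights $\lambda_i\ge0$, such that $|x_i-o|=R$ for all $i$, $\sum\lambda_i=1$ and
$\sum\lambda_ix_i=o$. A \emph{witness} is a frame of radius at least $J$.
\end{definition}

\begin{theorem}[Explicit robust Jung Theorem]\label{thm:robust}
Let $W,W'$ be witnesses with $\diam(W\cup W')^2\le2(1+\beta)$, where $0\le\beta\le1/(100n^2)$. Then
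the points of $W$ are distinct, and every point of $W'$ is within distance $40n^2\beta$ of a point
of $W$.
\end{theorem}

\subsection{Lower bound}

The adversary plays two games on disjoint sets of directions, so their costs add.

The first game concerns queries close to an edge direction of a fixed regular simplex. The adversary
keeps a separate slack for each of the $m$ edges. It moves the simplex only by rotations about faces
of codimension two. To first order, such a rotation uses up the slack of just one edge. As a result,
each query squares only one of the $m$ slacks.

All other queries are answered so as to preserve the simplex together with a large piece of a ball
of radius $1-\gamma$, where $\gamma\approx M^{-1/2}$. Just outside this piece are about
$\gamma^{-d/2}$ points. The reconstructor must exclude all of them, and each query excludes at most
two.

\section{Model and Definitions}\label{sec:model}

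As in~\cite{FMN}, strategies are deterministic. The value $\OPT_d(T,\delta)$ is the infimum, over
reconstructors, of the supremum of $|\hat x-x^*|$ over hidden points and admissible answers, where
$\hat x$ is the final guess. After queries $v_t$ and answers $r_t$, the feasible region is
\[
 \Phi=\{x\in\R^d:|\ip{v_t}{x}-r_t|\le\delta\text{ for all }t\}.
\]

\begin{fact}[{\cite[Section~4]{FMN}}]
The function $\OPT_d(T,\delta)$ is nonincreasing in $T$ and proportional to $\delta$. It equals the
infimum, over query strategies, of the supremum of $\rad\Phi$ over all sequences of $T$ answers for
which $\Phi\ne\emptyset$.
\end{fact}

We write $B(r)=B(0,r)$, $\omega_d=\vol B(1)$, and $h_K(v)=\max_{x\in K}\ip xv$. We use the following
standard facts; see~\cite{Schneider} for background.
\begin{itemize}
\item A compact set $K$ contains a frame with the same center and radius as its smallest enclosing
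ball. Every frame satisfies
\begin{equation}\label{eq:frame}
 \sum_i\lambda_i|x_i-y|^2=R^2+|y-o|^2\qquad(y\in\R^d).
\end{equation}
\item If $p$ is the point of a closed convex set $K$ nearest to $z$, then for all $x\in K$,
\begin{equation}\label{eq:proj}
 \ip{z-p}{x-p}\le0\qquad\text{and}\qquad|x-z|^2\ge|p-z|^2+|x-p|^2 .
\end{equation}
\item In $\R^k$ one has $\cN(B(R),r)\le(1+2R/r)^k$.
\item (Steiner.) For compact convex $K$, the function $r\mapsto\vol(K+B(r))$ is a polynomial with
nonnegative coefficients.
\item (Blaschke--Santal\'o.) If a convex body $K$ has its centroid at $0$, then its polar $K^\circ$
satisfies $\vol(K)\vol(K^\circ)\le\omega_d^2$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Localizing the feasible region}

A \emph{certificate} is a pair $(B,V)$, where $B$ is a ball of radius at most $3$ and
$V\subseteq B(1)$ is finite and nonempty, such that
\[
 h_\Phi(v)\le h_B(v)-\dist(v,V)^2\qquad\text{for all unit vectors }v.
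\]
In particular $\Phi\subseteq B$. A certificate remains valid when $\Phi$ shrinks. In this subsection
we fix $0<\eta\le1/16$.

\begin{lemma}[One stage]\label{lem:stage}
Given a certificate $(B,V)$, at most $324|V|/\eta^2$ queries suffice to reach a feasible region
$\Phi$ with a finite subset $S$ such that
\begin{equation}\label{eq:stage}
 \diam S\le\sqrt2+\eta\qquad\text{and}\qquad h_\Phi\le\tfrac14h_S+\tfrac34h_B .
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $B=B(\rho)$. Call the points of $6V$ \emph{anchors}, and let $S$ be the set of
their nearest points in the current region $\Phi$. As long as some $p,p'\in S$ satisfy
$|p-p'|>\sqrt2+\eta$, query the direction of $p-p'$ and recompute $S$.

The new strip has width $\sqrt2$, so one of $p,p'$ is at distance more than $\eta/2$ from it.
By~\eqref{eq:proj}, the squared distance from the corresponding anchor to $\Phi$ grows by at least
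$\eta^2/4$. These squared distances never decrease and never exceed $81$. Hence the process stops
within $324|V|/\eta^2$ queries.

Now fix a unit vector $v$. Choose $x\in\Phi$ with $\ip xv=h_\Phi(v)$, and put $g=\rho-h_\Phi(v)$.
Choose $\tau\ge3$ so that $z=x+\tau v$ has norm $6$, and let $u=z/6$. Then
\[
 \ip xu=6-\tau\ip vu\ge6-\tau\ge\ip zv-\tau=\ip xv .
\]
The certificate therefore gives $\dist(u,V)^2\le\rho-\ip xu\le g$. So some anchor $z'$ has
$|z-z'|^2\le36g$. Let $p\in S$ be its nearest point. By~\eqref{eq:proj},
\[
 \tau\ip v{x-p}=\ip{z-z'}{x-p}+\ip{z'-p}{x-p}-|x-p|^2\le\tfrac14|z-z'|^2\le9g .
\]
Thus $h_\Phi(v)-h_S(v)\le3(\rho-h_\Phi(v))$, which is~\eqref{eq:stage}.
\end{proof}

\begin{lemma}[From shells to anchors]\label{lem:anchors}
Let $S$ be finite with $\diam S\le\sqrt2\,(1+\eta)$. There are a ball $B'$ of radius at most
$J+4\eta$ and a set $V'\subseteq B(1)$ with $|V'|\le(C\min\{d,1/\eta\})^{d/4}\log(1/\eta)$ such that
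\[
 h_S(v)\le h_{B'}(v)-4\dist(v,V')^2\qquad\text{for all unit vectors }v.
\]
\end{lemma}

\begin{proof}
It is enough to obtain radius $J+2\eta$ when $\diam S\le\sqrt2$. Indeed, dilating by $1+\eta$ only
increases $h_{B'}-h_S$, and $(1+\eta)(J+2\eta)\le J+4\eta$.

Take the ball from Theorem~\ref{thm:shell}, of radius $\rho=J+\eta\in[\frac12,2]$, and translate its
center to $0$. Let $N$ be the shell number, and let $g(v)=\rho-h_S(v)\in[0,4]$. Suppose that
$g(v)\le t$, and let $x\in S$ attain $h_S(v)$. Then
\[
 |x-\rho v|^2\le2\rho t\qquad\text{and}\qquad\rho^2-|x|^2\le2\rho t .
\]
So $x\in A_{2\rho t}$. It follows that $\{v:g(v)\le t\}$ is covered by $N$ balls of radius
$2\sqrt{2\rho t}/\rho\le4\sqrt t$, and hence by $33^dN$ balls of radius $\sqrt t/4$. Projecting their
centers onto $B(1)$ preserves the covering.

Let $V'$ collect these centers for $t=2^j\eta$, where $0\le j\le\lceil\log(4/\eta)\rceil$. Given
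$v$, the least such $t$ with $t\ge g(v)$ satisfies $t\le\max\{\eta,2g(v)\}$. Hence
$4\dist(v,V')^2\le t/4\le\eta+g(v)$, and we can take $B'=B(\rho+\eta)$.
\end{proof}

\begin{proposition}[Localization]\label{prop:local}
With at most $(C\min\{d,1/\eta\})^{d/4}\eta^{-3}$ queries, the reconstructor can obtain a ball
$B\supseteq\Phi$ of radius at most $J+5\eta$ and a finite set $S\subseteq\Phi$
satisfying~\eqref{eq:stage}.
\end{proposition}

\begin{proof}
First query a set of at most $3^d$ unit vectors such that every unit vector is within distance $1$
of one of them, and so has inner product at least $\frac12$ with it. Then $\diam\Phi\le2\sqrt2$, and
Jung's theorem gives $\Phi\subseteq B(o,2)$ for some $o$. Thus $(B(o,3),\{0\})$ is a certificate.

Given a certificate $(B,V)$, apply Lemma~\ref{lem:stage} and then Lemma~\ref{lem:anchors}. The
Minkowski combination $B''=\frac14B'+\frac34B$ is a ball, and
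\[
 h_\Phi(v)\le\tfrac14h_S(v)+\tfrac34h_B(v)\le h_{B''}(v)-\dist(v,V')^2 .
\]
So $(B'',V')$ is a certificate. The radii satisfy $\rho''\le\frac34\rho+\frac14(J+4\eta)$, and the
bound on $|V'|$ does not depend on $|V|$. After $O(\log(1/\eta))$ stages the radius is at most
$J+5\eta$. One more application of Lemma~\ref{lem:stage} provides $S$. Adding up the costs proves
the claim.
\end{proof}

\subsection{Upper bound in Main Theorem~\ref{thm:main}}

Let $U$ be the union of all witnesses contained in $\Phi$. Call $\Phi$ \emph{$\beta$-tight} if
$|y-y'|^2\le2(1+\beta)$ for all $y,y'\in U$. If $\rad\Phi\ge J$, then $\Phi$ contains a witness of
radius $\rad\Phi$. So by Jung's theorem, a bounded $\beta$-tight region satisfies
\begin{equation}\label{eq:tight}
 \rad\Phi\le J\sqrt{1+\beta}\le J+\beta/2 .
\end{equation}

\begin{lemma}\label{lem:transition}
If $\eta$ is below a suitable absolute constant, the region produced by
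Proposition~\ref{prop:local} is $C\eta^{1/4}$-tight.
\end{lemma}

\begin{proof}
Translate so that $B=B(\rho)$. Let $w$ be a point of a witness in $\Phi$, with center $o$.
By~\eqref{eq:frame} with $y=0$, we have $|o|^2\le\rho^2-J^2\le C\eta$. Hence
$\rho\ge|w|\ge J-|o|\ge\rho-C\sqrt\eta>0$. For $v=w/|w|$, inequality~\eqref{eq:stage} gives
$h_S(v)\ge4|w|-3\rho\ge\rho-C\sqrt\eta$. A point $p\in S$ attaining $h_S(v)$ satisfies
$|p-\rho v|^2\le2\rho(\rho-h_S(v))\le C\sqrt\eta$. So every point of $U$ is within $C\eta^{1/4}$ of
$S$, and $\diam S\le\sqrt2+\eta$.
\end{proof}

The next lemma is the refinement step of~\cite{FMN}, with explicit constants.

\begin{lemma}\label{lem:refine}
If $\Phi$ is $\beta$-tight and $\beta\le1/(100n^2)$, then $m$ more queries make it
$3200n^4\beta^2$-tight.
\end{lemma}

\begin{proof}
We may assume that $\Phi$ contains a witness $x_0,\dots,x_d$. Query the directions of all $x_i-x_j$
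with $i<j$. Let $y,y'$ belong to witnesses in the new region. By Theorem~\ref{thm:robust}, they are
within $\gamma=40n^2\beta\le0.4$ of some $x_i$ and $x_j$, respectively. If $i=j$, then
$|y-y'|\le0.8$. Otherwise, the component of $y-y'$ along $x_i-x_j$ has length at most $\sqrt2$,
because that direction was queried. The orthogonal component has length at most $2\gamma$. Thus
$|y-y'|^2\le2(1+2\gamma^2)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\eta_*=cn^{-16}$, with $c$ so small that Lemma~\ref{lem:transition} gives $\beta_0$-tightness
for $\beta_0=1/(6400n^4)$. Note that $\eta_*^{-3}\le C^d$.

If $\eps\ge8\eta_*$, apply Proposition~\ref{prop:local} with $\eta=\eps/8$. It uses at most
$(CM)^{d/4}$ queries and gives $\rad\Phi\le J+5\eps/8\le J+\eps\delta$.

If $\eps<8\eta_*$, then $M=d$. Apply Proposition~\ref{prop:local} with $\eta=\eta_*$, at a cost of
at most $(Cd)^{d/4}$ queries. Then apply Lemma~\ref{lem:refine} repeatedly. Each application squares
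the number $3200n^4\beta$, which starts at $\frac12$. After $\lceil\log\log(1/\eps)\rceil$
applications we have $\beta\le\eps$, and~\eqref{eq:tight} gives $\rad\Phi\le J+\eps\delta$. The
rounding costs at most $m\le2^d$ queries.
\end{proof}

\subsection{Lower bound in Main Theorem~\ref{thm:main}}

Identify $\R^d$ with $H=\{y\in\R^n:\sum_iy_i=0\}$. The points $s_i=e_i-\frac1n\mathbf 1$ form a
regular simplex of edge $\sqrt2$. They satisfy $|s_i|=J$, and $\ip y{s_i}=y_i$ for $y\in H$. Put
$\zeta=1/(1000n)$.

A unit vector $v$ is an \emph{edge query for $(i,j)$} if $|v-(s_i-s_j)/\sqrt2|\le\frac1{10}$. There
is at most one such ordered pair. All other queries are \emph{generic}.

\subsubsection{The adversary}

\paragraph{Generic queries.}
Fix a compact set $Y\subset H$, possibly empty, such that
\begin{equation}\label{eq:Y}
 \diam Y\le\sqrt2\qquad\text{and}\qquad|y-s_i|\le\sqrt2-\zeta\quad\text{for all $y\in Y$ and all $i$}.
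\end{equation}
A generic $v$ satisfies $\ip v{s_i-s_j}\le\sqrt2\,(1-\frac1{200})\le\sqrt2-2\zeta$ for all $i,j$.
Hence $Y\cup\bigcup_iB(s_i,\zeta)$ has width at most $\sqrt2$ in direction $v$. The adversary
answers with a strip that contains this set.

\paragraph{Hinge moves.}
For the edge queries, the adversary keeps a regular simplex $x_0,\dots,x_d$ of edge $\sqrt2$. Write
$u_{ij}=(x_i-x_j)/\sqrt2$. We regard an edge as an unordered pair of indices. Two edges \emph{meet}
if they share an index; in particular every edge meets itself.

Let $f=\{k,l\}$ be an edge. The other $d-1$ vertices span an affine subspace of codimension two. It
is orthogonal to $u_{kl}$, and its distance from both $x_k$ and $x_l$ is
$h=\sqrt{d/(d-1)}\in[1,\sqrt2]$. A \emph{hinge move of size $s$ at $f$} is a rotation about this
subspace that displaces each of $x_k,x_l$ by $s$. It displaces $u_{kl}$ by $s/h$. It displaces
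$u_{ij}$ by $s/\sqrt2$ when $\{i,j\}$ shares exactly one index with $f$. So
\begin{equation}\label{eq:hinge}
 \text{the direction of every edge meeting $f$ moves by a distance in }[s/\sqrt2,\,s].
\end{equation}

\paragraph{Edge queries.}
The adversary also keeps a \emph{slack} $\sigma_e>0$ for each edge $e$. Initially $x_i=s_i$ and
$\sigma_e=\zeta/2$. Put
\[
 w_t=4^{-t-1},\qquad\kappa_t=w_t^2/32=2^{-4t-9}.
\]
Suppose that $t$ edge queries have been answered, and that $v$ is a new edge query for $(i,j)$. Let
$e=\{i,j\}$.
\begin{enumerate}
\item Among the edges meeting $e$, let $f$ have the largest slack. Put $s=w_t\sigma_f$.
\item If $|v-u_{ij}|<s/(2\sqrt2)$, make a hinge move of size $s$ at $f$. By~\eqref{eq:hinge}, we now
have $|v-u_{ij}|\ge s/(2\sqrt2)$ in either case.
\item Answer $r=\frac12\ip v{x_i+x_j}$.
\item Replace $\sigma_e$ by $\kappa_t\sigma_f^2$, and multiply every other slack by $\kappa_t$.
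\end{enumerate}

\subsubsection{The number of edge queries}

For a past edge query $v$ for $(i,j)$, with answer $r$, define its \emph{tilt} and \emph{margin}
with respect to the current simplex by
\[
 \theta=|v-u_{ij}|,\qquad\mu=\delta-\max\{\ip v{x_i}-r,\ r-\ip v{x_j}\}.
\]

\begin{lemma}[Invariants]\label{lem:inv}
After $t$ edge queries, the following hold.
\begin{enumerate}
\item[(a)] All slacks are at most $\zeta/2$, and $\sigma_a^2\le\sigma_b$ whenever the edges $a,b$
meet.
\item[(b)] Every past edge query for $(i,j)$ satisfies $\mu\ge\sigma_{\{i,j\}}+w_t\theta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements hold for $t=0$. Consider one step, with $e,f,s$ as above. Write $w=w_t$ and
$\kappa=\kappa_t$, and use primes for the new values.

(a) Since $\sigma_f^2\le\sigma_e$, we have $\sigma_a'\le\kappa\sigma_a$ for every edge $a$. Let $a$
meet $b$. Then $(\sigma'_a)^2\le\kappa\sigma_a^2$. If $b\ne e$, this is at most
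$\kappa\sigma_b=\sigma_b'$. If $b=e$, it is at most $\kappa\sigma_f^2=\sigma'_e$, by the choice of
$f$.

(b) The new query has margin $\mu'=\delta(1-\ip v{u'_{ij}})=\theta'^2/(2\sqrt2)$. Since
$w_{t+1}\le\frac1{16}$,
\[
 \mu'-w_{t+1}\theta'^2\ge\theta'^2/4\ge s^2/32=\sigma'_e .
\]
Now take an earlier edge query $v$ for $(i,j)$, and let $a=\{i,j\}$. It suffices to show that
$\mu'-w_{t+1}\theta'^2\ge\sigma_a/2$. This is clear if there was no move, or if $a$ does not meet
$f$. Otherwise $\theta'\le\theta+s$ by~\eqref{eq:hinge}, so
\[
 w_{t+1}\theta'^2\le\tfrac w2(\theta^2+s^2).
\]
If $a=f$, then $\mu'\ge\mu-s$, and so $\mu'-w_{t+1}\theta'^2\ge\sigma_f-2s\ge\sigma_f/2$.

If $a\ne f$, exactly one endpoint of $a$ moves. Say that $x_i$ moves to $x_i+y$, where $|y|=s$; the
other case is symmetric. The distance to $x_j$ is preserved, so $\ip y{u_{ij}}\le0$. Therefore
\[
 \mu-\mu'\le\max\{0,\ip vy\}\le\theta s\le\frac w2\theta^2+\frac{s^2}{2w}.
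\]
Using (a), we conclude that
$\mu'-w_{t+1}\theta'^2\ge\sigma_a-s^2/w=\sigma_a-w\sigma_f^2\ge\frac34\sigma_a$.
\end{proof}

\begin{proposition}\label{prop:edge}
After $t$ edge queries and any number of generic queries, $\Phi$ contains the current simplex,
$|x_k-s_k|\le\zeta$ for all $k$, and
\[
 \rad\Phi\ge J+2^{-Cm^22^{t/m}} .
\]
\end{proposition}

\begin{proof}
Let $\sigma$ be the least slack. The total displacement of a vertex is at most
$\sum_jw_j\zeta/2=\zeta/6$. Hence $B(x_k,\sigma)\subseteq B(s_k,\zeta)$, and these balls lie in the
strip of every generic query.

Consider an edge query $v$ for $(i,j)$. Since $s_i+s_j$ is orthogonal to $s_i-s_j$, its answer
satisfies
\begin{equation}\label{eq:answer}
 |r|\le\tfrac1{10}+\zeta\le0.11 .
\end{equation}
For $y\in B(s_k,\zeta)$, the number $\ip vy-r$ is then within $0.22$ of $\delta$ if $k=i$, of
$-\delta$ if $k=j$, and of $0$ otherwise. So on the balls $B(x_k,\sigma)$, only the upper constraint
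for $k=i$ and the lower constraint for $k=j$ need checking. Both hold, because $\mu\ge\sigma$ by
Lemma~\ref{lem:inv}(b). Thus $\Phi\supseteq\bigcup_kB(x_k,\sigma)$, and $\rad\Phi\ge J+\sigma$.

It remains to bound $\sigma$. Let $\ell_a=\log(1/\sigma_a)$, and let $\Lambda_t$ be the geometric
mean of these $m$ numbers after $t$ edge queries. Any two edges meet a common edge, so
Lemma~\ref{lem:inv}(a) gives $\Lambda_t/4\le\ell_a\le4\Lambda_t$. Put $k_t=4t+9$. In the next step,
each $\ell_a$ with $a\ne e$ becomes
\[
 \ell_a+k_t\le\ell_a(1+4k_t/\Lambda_t).
\]
Since $\ell_f\le\ell_e$, the number $\ell_e$ becomes $2\ell_f+k_t\le2\ell_e(1+4k_t/\Lambda_t)$.
Hence $\Lambda_{t+1}\le2^{1/m}(\Lambda_t+4k_t)$, and
\[
 \log\frac1\sigma\le4\Lambda_t
 \le4\cdot2^{t/m}\Bigl(\log\frac2\zeta+4\sum_{j\ge0}(4j+9)2^{-j/m}\Bigr)\le Cm^22^{t/m}.\qedhere
\]
\end{proof}

\subsubsection{The number of generic queries}

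\begin{proposition}\label{prop:generic}
Suppose that $M=\min\{d,1/\eps\}\ge176^2$. There is a set $Y$ satisfying~\eqref{eq:Y} such that,
against the adversary above, $\rad\Phi\le J+\eps$ requires at least $(cM)^{d/4}$ generic queries.
\end{proposition}

\begin{proof}
Let $\gamma=11/\sqrt M\le\frac1{16}$.

\emph{The set $Y$.} Choose $a\in H$ with $1\le|a_i|\le2$ for all $i$: use pairs $(1,-1)$, and one
triple $(2,-1,-1)$ if $n$ is odd. Let $P=H\cap(a+[-\frac12,\frac12]^n)$, and let $\Gamma$ be the
convex cone generated by $P$. The points of $P$ all have the same sign pattern, and their
coordinates have absolute values in $[\frac12,\frac52]$. Hence
\begin{equation}\label{eq:cone}
 \ip y{y'}\ge0\qquad\text{and}\qquad|y_i|\le5|y|/\sqrt n\qquad(y,y'\in\Gamma).
\end{equation}
Put $Y=\Gamma\cap B(1-\gamma)$. Then $\diam Y\le\sqrt2$, and for $y\in Y$,
\[
 |y-s_i|^2\le(1-\gamma)+1+10/\sqrt n\le2-1/\sqrt n\le(\sqrt2-\zeta)^2 .
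\]
So~\eqref{eq:Y} holds.

\emph{The spikes.} Let $Z$ be a maximal set of unit vectors in $\Gamma$ with pairwise distances at
least $4\sqrt\gamma$. Call the points $(1+\gamma)z$, for $z\in Z$, \emph{spikes}.

The unit cube has volume $1$ and width $\sqrt n$ orthogonally to $H$. By Brunn's theorem, its
largest section parallel to $H$ is the central one. So $\vol P\ge1/\sqrt n$. The set
$\Gamma\cap B(1)$ contains $\frac2{5\sqrt n}P$. By maximality of $Z$, it is covered by $|Z|$
cylinders of height $1$ and radius $4\sqrt\gamma\le1$. Using $\omega_{d-1}\le(C/\sqrt n)^d$ and
$M\le2^d$, we get
\[
 |Z|\ge\frac{n^{-1/2}\bigl(2/(5\sqrt n)\bigr)^d}{\omega_{d-1}(4\sqrt\gamma)^{d-1}}\ge2(cM)^{d/4}.
\]

\emph{Each query removes few spikes.} By~\eqref{eq:cone}, an edge query $v$ and a spike $y$ satisfy
$|\ip vy|\le\frac{17}{16}(\frac1{10}+10/\sqrt{2n})\le0.2$. In view of~\eqref{eq:answer}, edge
queries remove no spikes. The midpoint of two distinct spikes lies in $\Gamma$, and its squared norm
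is at most $(1+\gamma)^2(1-4\gamma)\le(1-\gamma)^2$. So it belongs to $Y$. A half-space disjoint
from $Y$ therefore contains at most one spike, and a generic query removes at most two.

\emph{All spikes must be removed.} Suppose that $\Phi\subseteq B(o,J+\eps)$. By
Proposition~\ref{prop:edge}, $\Phi$ contains a frame of radius $J$ whose center $o'$ has
$|o'|\le\zeta$. By~\eqref{eq:frame}, $|o-o'|^2\le(J+\eps)^2-J^2\le3\eps$. Since $\eps\le1/M$, every
point of $\Phi$ has norm at most $1+\eps+\sqrt{3\eps}+\zeta<1+\gamma$. So no spike is left, and there
were at least $|Z|/2$ generic queries.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $T=Q_d(\eps)$. Since $\delta<1$, some strategy with $T$ queries guarantees
$\rad\Phi\le J+\eps$. Play it against the adversary above. Take $Y$ from
Proposition~\ref{prop:generic} if $M\ge176^2$, and $Y=\emptyset$ otherwise.

By Proposition~\ref{prop:edge}, the number of edge queries is at least
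$m\log\log(1/\eps)-m\log(Cm^2)$. The number of generic queries is at least $(cM)^{d/4}-1$. This
follows from Proposition~\ref{prop:generic} if $M\ge176^2$, and is trivial otherwise once
$c\le176^{-2}$. Adding the two bounds completes the proof of Main Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proofs of Main Theorems~\ref{thm:rate} and~\ref{thm:dim}}

\begin{proof}[Proof of Main Theorem~\ref{thm:rate}]
The lower bound is Proposition~\ref{prop:edge}, with $Y=\emptyset$ and $t\le T$. For the upper
bound, let $\eps=2^{-2^{(T-T_d)/m}}\le\frac12$. Main Theorem~\ref{thm:main} gives
$Q_d(\eps)\le(T-T_d)+T_d=T$.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:dim}]
We have $m\log\log(1/\eps)\le2^d\eps^{-1/2}\le(16/\eps)^{d/4}$. So Main Theorem~\ref{thm:main} gives
$Q_d(\eps)\le(C_1/\eps)^{d/4}$ for an absolute constant $C_1$. Taking $\eps=C_1T^{-4/d}$ proves the
upper bound for every $T\ge(2C_1)^{d/4}$.

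For the lower bound, let $c_1\le\frac12$ be a small absolute constant, let
$1\le T\le(c_1d)^{d/4}$, and put $\eps=c_1T^{-4/d}$. Then $M=1/\eps$, and
\[
 Q_d(\eps)\ge(c/c_1)^{d/4}\,T-Cd^2\log d>T .
\]
Hence $\Excess_d(T,\delta)>\eps\delta$.

If $T(d)=2^{\omega(d)}$, the upper bound tends to $0$. Otherwise there is an integer $A$ with
$T(d)\le A^d$ for infinitely many $d$. For large such $d$ we have $A^d\le(c_1d)^{d/4}$, so by
monotonicity the excess error is at least $c_1A^{-4}\delta$.
\end{proof}

\section{Nonadaptive reconstruction}\label{sec:nonadaptive}

Let $\Excess^{\mathrm{na}}_d(T,\delta)$ be the excess error when all $T$ directions must be chosen
before the first answer.

\begin{theorem}\label{thm:nonadaptive}
For all $d\ge2$ and $T\ge C^d$,
\[
 c\,T^{-2/(d-1)}\delta\le\Excess^{\mathrm{na}}_d(T,\delta)\le C\,T^{-2/(d-1)}\delta .
\]
\end{theorem}

\begin{proof}
The upper bound is the net argument of~\cite{FMN}. The sphere can be covered by $T$ caps of angular
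radius $\alpha=CT^{-1/(d-1)}\le1$. Querying their centers gives $\diam\Phi\le\sqrt2/\cos\alpha$, so
$\rad\Phi\le J/\cos\alpha\le J+\alpha^2$.

For the lower bound, define $\alpha\in(0,\pi/2)$ by $\sin^{d-1}\alpha=1/(2mT)$. A uniformly random
unit vector makes an angle at most $\alpha$ with a given line with probability
\[
 \int_0^{\sin\alpha}\frac{s^{d-2}\,ds}{\sqrt{1-s^2}}\bigg/\int_0^1\frac{s^{d-2}\,ds}{\sqrt{1-s^2}}
 \le\sin^{d-1}\alpha .
\]
By a union bound, a regular simplex of edge $\sqrt2/\cos\alpha$ can be rotated so that each of its
edges makes an angle at least $\alpha$ with each queried line. Its width in every queried direction
is then at most $\sqrt2$, so the adversary can keep it inside $\Phi$. Its radius is
$J/\cos\alpha\ge J(1+\frac12\sin^2\alpha)$. Finally, $(2m)^{2/(d-1)}\le36$.
\end{proof}

\section{Open directions}\label{sec:open}

The second term in Main Theorem~\ref{thm:main} is determined only up to a factor $2^{O(d)}$. It
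would be interesting to know whether $\Excess_d(\lfloor A^d\rfloor,1)$ converges as $d\to\infty$,
and to what. For large $A$, Main Theorem~\ref{thm:dim} places its limit points between $cA^{-4}$ and
$CA^{-4}$.

Our lower bounds concern deterministic reconstructors, and we do not know how much a randomized
reconstructor with a small failure probability can save. We also do not know whether an analogue of
Main Theorem~\ref{thm:main} holds for the distance queries of~\cite{MN}.

\begin{thebibliography}{99}
\bibitem{ABNPR} A.~Arman, A.~Bondarenko, F.~Nazarov, A.~Prymak and D.~Radchenko.
Small volume bodies of constant width. arXiv:2405.18501, 2024.
\bibitem{BI} E.~M.~Bronshteyn and L.~D.~Ivanov. The approximation of convex sets by polyhedra.
\emph{Siberian Math.\ J.} 16, 1975.
\bibitem{Dekster} B.~V.~Dekster. An extension of Jung's theorem. \emph{Israel J.\ Math.} 50, 1985.
\bibitem{DGS} P.~Delsarte, J.-M.~Goethals and J.~J.~Seidel. Spherical codes and designs.
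\emph{Geom.\ Dedicata} 6:363--388, 1977.
\bibitem{Dudley} R.~M.~Dudley. Metric entropy of some classes of sets with differentiable
boundaries. \emph{J.\ Approx.\ Theory} 10:227--236, 1974.
\bibitem{FMN} Y.~Filmus, S.~Moran and E.~Nesterova. Optimal reconstruction from linear queries.
In \emph{COLT 2026}, PMLR 336:2428--2476. arXiv:2605.19625.
\bibitem{Jung} H.~Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst.
\emph{J.\ Reine Angew.\ Math.} 123:241--257, 1901.
\bibitem{LM} T.~Lim and R.~J.~McCann. Geometrical bounds for the variance and recentered moments.
arXiv:2001.11851, 2020.
\bibitem{MN} S.~Moran and E.~Nesterova. Reconstruction and secrecy under approximate distance
queries. arXiv:2511.06461, 2025.
\bibitem{Schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second
edition, Cambridge University Press, 2014.
\end{thebibliography}

\appendix

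\section{Explicit robust Jung Theorem}\label{app:robust}

\subsection{Supporting definitions and lemmas}

For $x,y\in\R^d$ put
\[
 G(x,y)=1-\tfrac12|x-y|^2,\qquad\psi(x,y)=G(x,y)\bigl(1-G(x,y)\bigr).
\]
If $|x-y|\le\sqrt2$, then $G(x,y)\in[0,1]$ and
\begin{equation}\label{eq:round}
 \dist\bigl(G(x,y),\{0,1\}\bigr)\le2\psi(x,y).
\end{equation}
For a probability measure $\nu$ on $\R^d$, let $\Var\nu$ be the mean squared distance to its mean. A
frame of radius $R$ defines the measure with mass $\lambda_i$ at $x_i$, whose variance is $R^2$. If
$\nu_1,\nu_2$ have means $o_1,o_2$, then
\begin{equation}\label{eq:mix}
 \Var\bigl(\tfrac12\nu_1+\tfrac12\nu_2\bigr)=\tfrac12\Var\nu_1+\tfrac12\Var\nu_2+\tfrac14|o_1-o_2|^2 .
\end{equation}

\begin{lemma}[Jung's inequality with a remainder]\label{lem:moment}
If $\nu$ is supported on a finite set of diameter at most $\sqrt2$, then
\[
 0\le\iint\psi\,d\nu\,d\nu\le J^2-\Var\nu .
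\]
\end{lemma}

\begin{proof}
Assume that $\nu$ has mean $0$. Let $\Sigma$ be its covariance matrix, and let
$a=\Var\nu=\operatorname{tr}\Sigma$. For independent $X,X'\sim\nu$, put $D=\frac12|X-X'|^2$. Then
$\E D=a$. Since the mean is $0$,
\[
 \E D^2=\tfrac14\E\bigl(|X|^2+|X'|^2\bigr)^2+\E\ip X{X'}^2\ge a^2+\operatorname{tr}\Sigma^2
 \ge a^2+a^2/d=a^2/J^2 .
\]
Hence $0\le\E\psi(X,X')=\E D-\E D^2\le(a/J^2)(J^2-a)$. This forces $a\le J^2$, and the claim
follows.
\end{proof}

\begin{lemma}[Coordinates from a frame]\label{lem:coords}
Consider a frame of diameter at most $\sqrt2$ and squared radius $J^2-\eta$, where $4n\eta<1$. Then
$\lambda_i\le\frac1n+\eta$ for all $i$. Moreover, there is a set $I$ of $n-k$ indices, with
$k\le4n^2\eta$, such that:
\begin{enumerate}
\item[(a)] $\lambda_i\ge\frac3{4n}$ for $i\in I$, and $|x_i-x_j|^2\ge\frac43$ for distinct
$i,j\in I$.
\item[(b)] Let $b(y)=(G(x_i,y))_{i\in I}$. There are a subspace $E$ of dimension $d-k$ and a linear
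map $L\colon\R^I\to E$ of operator norm at most $\sqrt{3/2}$ such that, for all $y,y'$, the
orthogonal projection of $y-y'$ onto $E$ is $L(b(y)-b(y'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put the center at $0$. Lemma~\ref{lem:moment} gives $\eta\ge0$. Let $a=\frac1n+\eta$, so that
$|x_i|^2=1-a$. Then $G_{ij}:=G(x_i,x_j)=a+\ip{x_i}{x_j}$, and hence $\sum_jG_{ij}\lambda_j=a$. Since
$G_{ii}=1$,
\[
 a-\lambda_i=\sum_{j\ne i}G_{ij}\lambda_j\ge0,\qquad\text{and}\qquad\sum_i(a-\lambda_i)=n\eta .
\]
Let $I=\{i:\lambda_i\ge3a/4\}$. The number $k$ of other indices is at most
$4n\eta/a\le4n^2\eta<n$. For $i\in I$, the first identity gives
$\sum_{j\in I\setminus\{i\}}G_{ij}\le\frac13$. By Gershgorin's theorem, all eigenvalues of
$(G_{ij})_{i,j\in I}$ are at least $\frac23$. So for $t\in\R^I$ with $\sum t_i=0$,
\begin{equation}\label{eq:gram}
 \Bigl|\sum_it_ix_i\Bigr|^2=\sum_{i,j}t_it_jG_{ij}\ge\tfrac23|t|^2 .
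\end{equation}
This proves (a). It also shows that $E=\{\sum t_ix_i:\sum t_i=0\}$ has dimension $|I|-1=d-k$.

For $z\in\R^I$, let $Lz$ be the unique vector of $E$ with $\ip{Lz}{\sum t_ix_i}=\sum t_iz_i$
whenever $\sum t_i=0$. By~\eqref{eq:gram}, $|Lz|\le\sqrt{3/2}\,|z|$. Finally, $b_i(y)-b_i(y')$
equals $\ip{x_i}{y-y'}$ plus a number independent of $i$. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

Scale by $(1+\beta)^{-1/2}$. Now $\diam(W\cup W')\le\sqrt2$, and both squared radii lie in
$[J^2-\beta,J^2]$. Since $4n^2\beta<1$, Lemma~\ref{lem:coords} applies to both frames with $k=0$. In
particular, the points of $W$ are distinct and all weights are at least $\frac3{4n}$. Let
$x_i,\lambda_i,R,b$ refer to $W$, and let $o,o'$ be the two centers.

Let $\nu$ be the average of the measures of the two frames. By~\eqref{eq:mix} and
Lemma~\ref{lem:moment},
\[
 |o-o'|\le2\sqrt\beta\qquad\text{and}\qquad\iint\psi\,d\nu\,d\nu\le\beta .
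\]
Fix $y\in W\cup W'$. Every point of $W\cup W'$ has $\nu$-mass at least $\frac3{8n}$, so
$\sum_i\psi(x_i,y)\le8n^2\beta$. By~\eqref{eq:round}, there is $\chi\in\{0,1\}^n$ with
\[
 \|b(y)-\chi\|_1\le\xi:=16n^2\beta\le0.16 .
\]
We claim that $\chi$ has exactly one nonzero entry. If $\chi_i=\chi_j=1$ with $i\ne j$, then $x_i$
and $x_j$ are both within $\sqrt{2\xi}$ of $y$. This gives $|x_i-x_j|^2\le8\xi<\frac43$, contrary to
Lemma~\ref{lem:coords}(a). If $\chi=0$, then
$\sum_i\lambda_iG(x_i,y)\le(\frac1n+\beta)\xi<\frac1{2n}$. But $|y-o|\le J+2\sqrt\beta$,
so~\eqref{eq:frame} gives
\[
 \sum_i\lambda_iG(x_i,y)=1-\tfrac12\bigl(R^2+|y-o|^2\bigr)\ge\frac1n-2\sqrt\beta-2\beta>\frac1{2n}.
\]
This proves the claim.

Thus $\|b(y)-e_i\|_1\le\xi$ for some $i$. Applying the claim to $x_i$, for which $b_i(x_i)=1$, we
also get $\|b(x_i)-e_i\|_1\le\xi$. Since $E=\R^d$, Lemma~\ref{lem:coords}(b) gives
$|y-x_i|\le2\xi\sqrt{3/2}\le39.2\,n^2\beta$. Undoing the scaling multiplies this by
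$\sqrt{1+\beta}\le1.001$.\qed

\section{Thin-shell Jung Theorem}\label{app:shell}

Throughout this appendix, $S\subset\R^d$ is finite and nonempty, and $\diam S\le\sqrt2$.

\subsection{Balls of radius slightly above one}

\begin{lemma}\label{lem:coarse}
For every $0<\tau\le1$ there is a ball $B=B(o,\rho)\supseteq S$ with $\rho^2\le1+2\tau$ and
$\sh(S,B)\le(2880/\tau)^{d/4}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Choosing the center.}
For $o\in\conv S$ and $x\in S$, define
\[
 \rho_o^2=\tau+\max\Bigl\{1,\ \max_{y\in S}|y-o|^2\Bigr\},\qquad
 q_o(x)=\rho_o^2-|x-o|^2\ge\tau,\qquad u_o(x)=\frac{x-o}{q_o(x)} .
\]
Let $D_o=\conv u_o(S)$ and $K_o=D_o+B(1)$. Let $z_o$ be the centroid of $K_o$, and let $p_o$ be the
point of $D_o$ nearest to $z_o$. Then $|z_o-p_o|\le1$. All these objects depend continuously on $o$.

Let $F_o$ be the convex hull of the points $u_o(x)$, where $x$ ranges over the points of $S$
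farthest from $o$. The set-valued map
\[
 o\longmapsto o+\tfrac\tau2(p_o+F_o)
\]
has a closed graph and nonempty convex values. Each point of a value has the form
$o+\sum_xt_x(x-o)$, where $t_x\ge0$ and $\sum_xt_x\le1$, and so lies in $\conv S$. By Kakutani's
fixed point theorem, there is $o\in\conv S$ with $-p_o\in F_o$. Fix this $o$ and drop the
subscripts. Since $\pm p\in D$, we have
\begin{equation}\label{eq:centered}
 0\in D\qquad\text{and}\qquad-z\in K .
\end{equation}

\textbf{Step 2: The radius.}
Put $s=\rho^2-1>0$. For $x,y\in S$, the inequality $|x-y|^2\le2$ can be rewritten as
\begin{equation}\label{eq:inner}
 \ip{u(x)}{u(y)}\ge\frac s{q(x)q(y)}-\frac12\Bigl(\frac1{q(x)}+\frac1{q(y)}\Bigr).
\end{equation}
If $S\subseteq B(o,1)$, then $s=\tau$. Otherwise, the farthest points have $q(x)=\tau$. Since
$0\in\frac12p+\frac12F$, there is then a probability vector $(\pi_x)_{x\in S}$ with
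$\sum\pi_xu(x)=0$ and $a:=\sum\pi_x/q(x)\ge\frac1{2\tau}$. Averaging~\eqref{eq:inner} with weights
$\pi_x\pi_y$ gives $0\ge sa^2-a$. So in both cases $s\le2\tau$.

\textbf{Step 3: The volume of $K$.}
By~\eqref{eq:inner}, inner products between points of $D$ are at least $-1/\tau$. Also
$D\subseteq B(\sqrt2/\tau)$. Hence inner products between points of $K$ are at least $-5/\tau$. Let
$K_0=K-z$, which has its centroid at $0$. By~\eqref{eq:centered} and convexity,
$\frac12K_0\subseteq K$. So $-K_0\subseteq(20/\tau)K_0^\circ$, and the Blaschke--Santal\'o
inequality gives
\[
 \vol K\le(20/\tau)^{d/2}\,\omega_d .
\]

\textbf{Step 4: Covering the shells.}
Fix $g>0$ with $A_g\ne\emptyset$. Let $A=\conv(A_g-o)$ and $f(r)=\vol(A+B(r))$. For $x\in A_g$ we
have $x-o=q(x)u(x)$ with $q(x)\le g$. Since $0\in D$, it follows that $A+B(g)\subseteq gK$. Also
$A\subseteq B(\sqrt2)$. Thus
\[
 f(g)\le g^d(20/\tau)^{d/2}\omega_d\qquad\text{and}\qquad f(1)\le3^d\omega_d .
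\]
The polynomial $f$ has nonnegative coefficients, so $f(\sqrt g)^2\le f(g)f(1)$ by the
Cauchy--Schwarz inequality. Packing balls of radius $\sqrt g/2$ around a maximal
$\sqrt g$-separated subset of $A_g$, we obtain
\[
 \cN(A_g,\sqrt g)\le\frac{f(\sqrt g)}{(\sqrt g/2)^d\omega_d}\le2^d\,3^{d/2}(20/\tau)^{d/4}
 =(2880/\tau)^{d/4}.\qedhere
\]
\end{proof}

\subsection{Balls of radius exactly $J$}

\begin{lemma}\label{lem:fine}
There is a ball $B\supseteq S$ of radius $J$ with $\sh(S,B)\le(Cd)^{d/4}$.
\end{lemma}

\begin{proof}
Assume that the smallest enclosing ball of $S$ is centered at $0$, and write its squared radius as
$J^2-\eta$.

\textbf{Case 1: $\eta\ge d/(16n^2)$.}
Then $\eta\ge1/(24n)$. Take $B(o,\rho)$ from Lemma~\ref{lem:coarse} with $\tau=1/n$, so that
$\rho^2\le J^2+3/n$. For $x\in S$, convexity gives
\[
 \bigl|x-\tfrac1{73}o\bigr|^2\le\tfrac1{73}|x-o|^2+\tfrac{72}{73}(J^2-\eta)
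 \le J^2-\tfrac1{73}\bigl(\rho^2-|x-o|^2\bigr).
\]
So $B=B(\frac1{73}o,J)$ contains $S$, and its shell $A_g$ lies in the shell $A_{73g}$ of
$B(o,\rho)$. Hence $\sh(S,B)\le(1+2\sqrt{73})^d(2880n)^{d/4}$.

\textbf{Case 2: $\eta<d/(16n^2)$.}
Take a frame in $S$ with center $0$ and squared radius $J^2-\eta$, and let $\nu_0$ be its measure.
Let $I,k,b,E,L$ be as in Lemma~\ref{lem:coords}, so that $k\le4n^2\eta<d/4$. Put
\[
 \phi(y)=\sum_i\lambda_i\psi(x_i,y).
\]

\emph{Choosing the center.} Let $\nu$ be any probability measure on $S$. Apply
Lemma~\ref{lem:moment} to $\frac12(\nu+\nu_0)$, keeping only the cross terms of the double integral.
With~\eqref{eq:mix}, this gives $\int\phi\,d\nu\le J^2-\Var\nu+\eta$. Also $\eta\le J^2-\Var\nu$,
because $S$ lies in a ball of squared radius $J^2-\eta$. Hence
\[
 \min_{o\in\conv S}\int\Bigl(|y-o|^2+\tfrac13(\phi(y)+\eta)\Bigr)d\nu(y)
 =\Var\nu+\tfrac13\Bigl(\int\phi\,d\nu+\eta\Bigr)\le J^2 .
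\]
The integral on the left is convex in $o$ and linear in $\nu$. By the minimax theorem, there is a
point $o$ such that
\begin{equation}\label{eq:bonus}
 |y-o|^2+\tfrac13(\phi(y)+\eta)\le J^2\qquad\text{for all }y\in S .
\end{equation}
We take $B=B(o,J)$.

\emph{Covering the shells.} If $g\ge n^{-1/2}$, then
$\cN(A_g,\sqrt g)\le(1+2n^{1/4})^d\le(Cd)^{d/4}$. So let $g<n^{-1/2}$ and $A_g\ne\emptyset$.
By~\eqref{eq:bonus}, $\eta\le3g$, and every $y\in A_g$ has $\phi(y)\le3g$. By
Lemma~\ref{lem:coords}(a), $\sum_{i\in I}\psi(x_i,y)\le4ng$. So by~\eqref{eq:round}, $b(y)$ is
within $\ell_1$-distance $8ng$ of a vector in $\{0,1\}^I$. Split $A_g$ into at most $2^n$ classes
according to this vector. Within a class with representative $y_0$, the vectors $b(y)-b(y_0)$ lie in
the $\ell_1$-ball of radius $16ng$.

The $\ell_1$-ball of radius $a$ in $\R^j$ can be covered by $\bigl(e(2+a/(r\sqrt j))\bigr)^j$
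Euclidean balls of radius $r$. Indeed, the grid cubes of side $2r/\sqrt j$ that meet it lie in the
$\ell_1$-ball of radius $a+2r\sqrt j$, whose volume is $(2a+4r\sqrt j)^j/j!$.

Apply this with $j=n-k\ge3n/4$, $a=16ng$ and $r=\sqrt g/3$. By Lemma~\ref{lem:coords}(b), the
projection of a class onto $E$ is covered by $C^d(1+\sqrt{ng})^{n-k}$ balls of radius $\sqrt g/2$.
Its projection onto the $k$-dimensional space $E^\perp$ is covered by $(5/\sqrt g)^k$ balls of the
same radius. Therefore
\begin{equation}\label{eq:cover}
 \cN(A_g,\sqrt g)\le C^d\max\{1,ng\}^{(n-k)/2}\,g^{-k/2}.
\end{equation}
For $1/n\le g\le n^{-1/2}$, the right side is increasing in $g$, because $n>2k$. At $g=n^{-1/2}$ it
equals $C^dn^{n/4}$.

For $g<1/n$, the right side of~\eqref{eq:cover} is $C^dg^{-k/2}$. If $k=0$, this is $C^d$. If
$k\ge1$, then $1\le4n^2\eta\le12n^2g$, and so $g^{-k/2}\le(12n^2)^{d/8}$.

In every case $\cN(A_g,\sqrt g)\le(Cd)^{d/4}$.
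\end{proof}

\subsection{Proof of Theorem~\ref{thm:shell}}

Enlarging a ball about its center shrinks every shell $A_g$, so it suffices to find a suitable ball
of radius at most $J+\eps$. If $\eps<2/d$, then $d\le2\min\{d,1/\eps\}$, and we use
Lemma~\ref{lem:fine}. If $\eps\ge2/d$, we use Lemma~\ref{lem:coarse} with $\tau=\eps/2$. The
resulting radius is at most $1+\eps/2$. This is at most $J+\eps$, because
$1-J\le1/n\le\eps/2$.\qed

\end{document}
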